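\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof of Support-Dependent Regret Rates\\ in Multilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary repeatedly posts prices to $d$ agents and learns only whether all of them accept. Bacchiocchi, Castiglioni, Lunghi and Marchesi proved that, for constant $d$, regret $O(\sqrt{K^dT}\log T)$ is achievable when each valuation takes at most $K$ unknown values, under arbitrary correlation. We give a short proof of this theorem, with the sharper bound $O(\sqrt{K^dT\log T})$. Our algorithm gives each cell of a partition an initial credit, plays greedily, and bisects a cell after a prescribed number of \emph{trades}. The analysis bounds the regret by the credit issued, and then bounds the credit in terms of the regret itself. It needs neither uniform confidence intervals nor a description of which cells get split. With a different choice of credits the regret becomes $O(\sqrt{K^dT})$, still without knowledge of $K$. This is optimal up to a constant factor for $4\le K\le T^{1/(3d)}$.
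\end{abstract}

\section{Introduction}

In repeated multilateral trade, an intermediary makes a take-it-or-leave-it offer to each of $d$ buyers and sellers in every round. If everybody accepts, it keeps the margin between the money it collects and the money it pays. Valuations are drawn afresh from an unknown distribution, and the only feedback is whether the trade took place. The case of one buyer and no seller is dynamic pricing, where the worst-case regret over $T$ rounds is $\widetilde\Theta(T^{2/3})$ \citep{KL03}.

Faster rates are possible when each valuation takes at most $K$ values, even if those values are unknown. For pricing, this model is due to \citet{CCP19}, and the instance-independent rate $\widetilde O(\sqrt{KT})$ was obtained by \citet{BCMG25} and \citet{LNOPZ25}. For any constant number of agents, \citet[Theorem~6.4]{BCLM26} achieve regret
\begin{equation}\label{eq:known}
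O\bigl(\sqrt{K^dT}\,\log T\bigr).
\end{equation}

Their algorithm maintains a partition of the action space. It splits a cell by comparing a confidence radius with the width of the cell, scaled by an estimate of the trade probability. The proof first establishes two-sided concentration for all cells and sample sizes. It then shows that a cell far from the grid of support points is never split, and bounds the number of cells by studying the shapes produced by a weighted bisection rule. Finally, it bounds the regret in each cell according to which condition prevented a split. The purpose of this paper is to prove \eqref{eq:known} without these steps.

\subsection{Our Contributions}

We work in the full model of \citet{BCLM26}. Our algorithm differs from theirs but uses the same information, namely the horizon and the margin function. If the marginal supports have sizes $K_1,\dots,K_d\le K$, its regret is at most
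\[
C^d\sqrt{K_1\cdots K_d\,T\log T}
\]
for an absolute constant $C$ (Theorem~\ref{thm:main}). This implies \eqref{eq:known}. The only outside result in the proof is the maximal inequality for nonnegative supermartingales.

\paragraph{Credits Paid for by Trades}
A cell of width $w$ starts with a credit of order $(\log T)/w$, and we always play the cell with the best average profit, credit included. A cell then cannot lose much more than its credit. It is split after about $(\log T)/w^2$ trades, so a charge of order $w$ on each of these trades pays for the credits of its children. Hence the regret is $O(\log T+\E W)$, where $W$ is the sum, over all trades, of the width of the cell in which the trade occurred.

\paragraph{Bounding the Regret by Itself}
A trade at distance $r$ from the support grid contributes at least $r$ to the regret. Trades whose distance is a large multiple of their width therefore add at most half of the regret to our upper bound, and this term can be moved to the other side of the inequality. The remaining trades contribute a geometric series. We never need to know how many cells are created.

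\paragraph{The Exact Rate}
Two complements follow the main proof and are not needed for it. Letting the credits decrease over time removes the last logarithm (Theorem~\ref{thm:nolog}). We know of no earlier bound without logarithmic factors, even for $d=1$. We also give a short verification of the lower bound of \citet{BCLM26} (Theorem~\ref{thm:lower}).

\subsection{Related Work}

The closest work is \citet{BCLM26}. From it we keep the use of an optimistic bisection tree sampled at upper corners, the gap inequality in Lemma~\ref{lem:gap}, and the idea of counting corners near the support grid. We prove everything we use. Optimistic adaptive discretization goes back to \citet{KSU08} and \citet{BMSS11}. \citet{LNOPZ25} observed that it has to be adjusted where sales are rare, and did so with variance-aware confidence intervals.

Our other tools also have precedents. Indices that add a bonus of order $1/n$ to a sample mean appear in \citet{CK15} and \citet{LHBK19}. Refining a cell after a prescribed number of \emph{plays} is common \citep{S14,CG18}. Absorbing part of a regret bound into the regret is the self-bounding technique \citep{WL18,ZS21}. To remove the logarithm we integrate the shortfall of an index, as in the analysis of MOSS (\citealp{AB09}; \citealp[Chapter~9]{LS20}). What we add is the accounting by trades, which lets self-bounding replace the analysis of the partition.

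Without any assumption on the support, \citet{CLM26} and \citet{BDFL26} recently obtained regret $\widetilde O(T^{2/3})$ for bilateral trade by different methods.

\section{Preliminaries}\label{sec:prelim}

The vectors $V_1,\dots,V_T\in[0,1]^d$ are independent copies of a random vector $V$ with unknown law. In round $t$ the learner chooses $x_t\in[0,1]^d$ and sees $Z_t=\1\{V_t\preceq x_t\}$, where $\preceq$ is the coordinatewise order. A round with $Z_t=1$ is a \emph{trade}. The reward is $Y_t=g(x_t)Z_t$, where the margin $g(x)=\beta-\langle\alpha,x\rangle$ is known, $\alpha\in(0,1]^d$, and $|g|\le1$ on $[0,1]^d$. Put
\[
F(x)=\Pr(V\preceq x),\qquad \mu(x)=g(x)F(x),\qquad \mu^\star=\sup_x\mu(x),
\]
and define the regret by
\[
\Reg_T=\E\sum_{t=1}^T\bigl(\mu^\star-\mu(x_t)\bigr)=\E\sum_{t=1}^T(\mu^\star-Y_t).
\]
Coordinate $i$ of $V$ has a finite support $S_i$ of size $K_i\le K$. The \emph{support grid} is $G=\prod_iS_i$, so $|G|\le K^d$. The learner knows neither $G$ nor $K$. If $\beta\le0$, playing $\mathbf0$ has no regret, so we assume $0<\beta\le1$. In the upper bounds we also assume $T\ge2$.

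\paragraph{Multilateral Trade as a Special Case}
Suppose that $m$ of the $d$ agents are buyers. Replace each buyer's price $p$ by $1-p$ and each buyer's value $v$ by $1-v$. Everybody then accepts exactly when $V\preceq x$, and the margin divided by $d$ is $(m-\sum_ix_i)/d$, which has the form above.

\paragraph{Reduction to Unit Weights}
Multiply coordinate $i$ of $V$ by $\alpha_i$, and consider the problem on $[0,1]^d$ with these valuations and margin $\beta-\sum_ix'_i$. The support sizes are unchanged. The optimum is at least $\mu^\star$, since the action $(\alpha_ix_i)_i$ has mean reward $\mu(x)$. An action $x'$ of the new problem can be implemented in the original one by $x_i=\min\{1,x_i'/\alpha_i\}$, which gives the same feedback and at least the same reward. It therefore suffices to prove the upper bounds for
\[
g(x)=\beta-\sum_{i=1}^dx_i,\qquad 0<\beta\le1 .
\]
This margin may fall below $-1$, which is harmless. We have $0\le\mu^\star\le\beta$ and $Y_t\ge\beta-d$, so $\mu^\star-Y_t\le d$.

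\section{Why Count Trades?}

This section is only motivation. Suppose that a buyer has value $1$ with small probability $q$, and value $0$ otherwise. The price $1-r$ loses $qr$ per round, so the revenue curve is almost flat. \citet{BCLM26} use this example to show that standard zooming refines too many cells, and they correct for it by estimating $q$.

Per \emph{sale}, however, the same price loses exactly $r$, whatever $q$ is. Likewise, rounding a price down to a grid of step $w$ gives up at most $w$ per sale. When both losses are charged to trades, the unknown probability drops out and only the two lengths $r$ and $w$ remain to be compared.

\section{Regret and the Support Grid}

If $F(x)>0$, let $y(x)$ be the largest point of $G$ that is $\preceq x$, and let $r(x)=\|x-y(x)\|_1$. If $F(x)=0$, let $r(x)=0$. The next statement is the summed form of Lemma~4.1 of \citet{BCLM26}.

\begin{lemma}\label{lem:gap}
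Every algorithm satisfies $\Reg_T\ge\E\sum_{t}r(x_t)Z_t$.
\end{lemma}

\begin{proof}
If $F(x)>0$, then $F(y(x))=F(x)$, so $\mu(y(x))-\mu(x)=r(x)F(x)$. Hence $\mu^\star-\mu(x)\ge r(x)F(x)$ for every $x$. Now use $\E[Z_t\mid x_t]=F(x_t)$.
\end{proof}

The same identity shows that $\mu$ has a maximizer $x^\star\in G\cup\{\mathbf0\}$. Taking $x^\star=\mathbf0$ when $\mu^\star=0$, we ensure that $0\le g(x^\star)\le1$.

\section{Algorithm Description}

The \emph{cells} are the closed boxes of a fixed infinite binary tree. The root is $[0,1]^d$, and the children of a cell are its two halves, with the coordinates halved in cyclic order. Let $u_A$ be the upper corner of a cell $A$, and let its \emph{width} $w_A$ be the length of its longest side. The cells of depth $h$ have width $w=2^{-\lfloor h/d\rfloor}$, and their upper corners are distinct points of the lattice $(w/2)\mathbb Z^d$.

\paragraph{Credits and Indices}
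A cell stores the number $n_A$ of rounds in which it was played and the number $s_A$ of trades in those rounds. Both start at zero. Its \emph{credit} $b_A$ and \emph{index} $I_A$ are given by
\[
L=\lceil2\ln T\rceil,\qquad b_A=\frac{5dL}{w_A},\qquad I_A=\frac{b_A+g(u_A)s_A}{n_A},
\]
with $I_A=+\infty$ when $n_A=0$.

\begin{algorithm}[H]
\caption{Greedy play with credits}\label{alg:credit}
Start with the root as the only active cell. In each round $t=1,\dots,T$:
\begin{enumerate}
\item Select an active cell $A$ with the largest index and play $x_t=u_A$.
\item Add $1$ to $n_A$ and add $Z_t$ to $s_A$.
\item If $s_A=L/w_A^2$, \emph{split} $A$: deactivate it and activate its two children.
\end{enumerate}
\end{algorithm}

Since $L/w_A^2$ is a positive integer, at all times
\begin{equation}\label{eq:quota}
w_As_A\le L/w_A,\qquad\text{with equality if $A$ has been split.}
\end{equation}

\section{Algorithm Guarantees}\label{sec:analysis}

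We show that cells containing $x^\star$ keep a high index, deduce that the credits cover the regret, and close the loop with Lemma~\ref{lem:gap}.

\paragraph{Optimism Along One Branch}
We may generate the feedback by giving each cell $A$ its own stream of independent Bernoulli$(F(u_A))$ bits, one of which is revealed at each play of $A$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^a$ with probability at most $e^{-a}$ \citep[Theorem~3.9]{LS20}. The main theorem needs only the case $\theta=0$ of the next lemma.

\begin{lemma}\label{lem:optimism}
Let $A$ be a cell containing $x^\star$, and let $\theta\in[0,1]$. With probability at least $1-e^{-L(1+\theta/w_A)}$, we have $I_A\ge\mu^\star-\theta$ whenever $A$ is active.
\end{lemma}

\begin{proof}
Write $w=w_A$, $p=F(u_A)$ and $\lambda=w+\theta\le2$. Let $s(n)$ be the sum of the first $n$ bits of the stream of $A$. Since $e^{-\lambda}\le1/(1+\lambda)$, each bit $Z$ satisfies $\E e^{-\lambda Z}\le e^{-\lambda p/(1+\lambda)}$. Thus $\exp\bigl(\frac{\lambda np}{1+\lambda}-\lambda s(n)\bigr)$ is a supermartingale, and with probability at least $1-e^{-\lambda L/w}$,
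\[
np\le(1+\lambda)\bigl(s(n)+L/w\bigr)\qquad\text{for all }n.
\]
We have $F(x^\star)\le p$, $0\le g(x^\star)\le1$ and $g(x^\star)\le g(u_A)+dw$. So on this event
\begin{align*}
n_A\mu^\star\le g(x^\star)\,n_Ap
&\le g(x^\star)s_A+\lambda s_A+3L/w\\
&\le g(u_A)s_A+(d+1)ws_A+3L/w+\theta n_A .
\end{align*}
By \eqref{eq:quota}, $(d+1)ws_A+3L/w\le(d+4)L/w\le b_A$.
\end{proof}

\paragraph{Paying for the Credits}
From now on, sums over $A$ range over the cells that are ever activated, and $n_A,s_A$ denote final values. Let
\[
W=\sum_Aw_As_A .
\]

\begin{lemma}\label{lem:credit}
$\Reg_T\le11dL+40d\,\E W$.
\end{lemma}

\begin{proof}
Fix a branch of the tree whose cells all contain $x^\star$. In every round, one of its first $T$ cells is active. By Lemma~\ref{lem:optimism}, with probability at least $1-Te^{-L}\ge1-1/T$, every cell therefore has index at least $\mu^\star$ whenever it is selected.

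On this event, consider the last play of a cell $A$. The inequality $I_A\ge\mu^\star$ says that the sum of $\mu^\star-Y_t$ over the earlier plays of $A$ is at most $b_A$. The last play adds at most $d\le b_A$. Hence $\sum_t(\mu^\star-Y_t)\le2\sum_Ab_A$. Off the event, this sum is at most $dT$. Thus
\[
\Reg_T\le d+10d\;\E\sum_AL/w_A .
\]
Every activated cell $B$ other than the root is one of the two children of a split cell $A$, and $L/w_B\le2L/w_A=2w_As_A$ by \eqref{eq:quota}. So $\sum_AL/w_A\le L+4W$, which gives the claim.
\end{proof}

\paragraph{The Regret Bound}
It remains to bound $W$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that Algorithm~\ref{alg:credit} satisfies
\[
\Reg_T\le C^d\sqrt{|G|\,T\ln T}.
\]
In particular, $\Reg_T=O\bigl(\sqrt{K^dT\log T}\bigr)$ for constant $d$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Cells with $F(u_A)=0$ see no trades and can be ignored. Call any other cell \emph{small} if $w_A\le\varepsilon$, \emph{far} if $r(u_A)\ge80d\,w_A$, and \emph{near} if it is neither.

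Small cells contribute at most $\varepsilon T$ to $W$. By Lemma~\ref{lem:gap}, far cells contribute at most $\Reg_T/(80d)$ to $\E W$.

A near cell of a given depth, with width $w$ and upper corner $u\in(w/2)\mathbb Z^d$, is determined by $y=y(u)\in G$ and the $d$ integers $\lfloor2(u_i-y_i)/w\rfloor$. These integers are nonnegative and sum to at most $160d$. So each depth of the tree has at most
\[
N=\binom{161d}{d}|G|=2^{O(d)}|G|
\]
near cells. Each contributes at most $L/w$ to $W$, by \eqref{eq:quota}. The widths are powers of two exceeding $\varepsilon$, and each occurs at $d$ depths, so the near cells contribute at most $2dNL/\varepsilon$ in total.

Lemma~\ref{lem:credit} now gives
\[
\Reg_T\le11dL+\tfrac12\Reg_T+40d\Bigl(\varepsilon T+\frac{2dNL}{\varepsilon}\Bigr).
\]
With $\varepsilon=\sqrt{2dNL/T}$ we obtain $\Reg_T\le22dL+160d\sqrt{2dNLT}$. Since $L\le T$, the theorem follows.
\end{proof}

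\section{Removing the Logarithm}

The logarithm in $L$ protects against the event that a cell containing $x^\star$ has too low an index. When this happens to a cell of width $w$, the shortfall is typically at most of order $w$, and it costs about $Tw$ in regret. Little protection is needed if this cost is comparable to the charges already made.

Accordingly, let $W_t$ be the value of $\sum_Aw_As_A$ after round $t$, with $W_0=0$. For a cell $A$ activated at the end of round $t$ (with $t=0$ for the root), set
\begin{equation}\label{eq:LA}
L_A=\left\lceil\ln\left(1+\Bigl(\frac{Tw_A}{1+W_t}\Bigr)^2\right)\right\rceil .
\end{equation}

\begin{theorem}\label{thm:nolog}
Run Algorithm~\ref{alg:credit} with $L_A$ in place of $L$ in the credit and the splitting rule of each cell $A$. Then $\Reg_T\le C^d\sqrt{|G|\,T}$ for an absolute constant $C$.
\end{theorem}

The proof, in Appendix~\ref{app:nolog}, follows Section~\ref{sec:analysis} and integrates Lemma~\ref{lem:optimism} over $\theta$.

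\section{A Matching Lower Bound}

The following result is stated in the original model, before the reduction to unit weights. Together with Theorem~\ref{thm:nolog}, it shows that the minimax regret is $\Theta(\sqrt{K^dT})$ for constant $d$ and $4\le K\le T^{1/(3d)}$.

\begin{theorem}[{\citealp[Theorem~7.1]{BCLM26}}]\label{thm:lower}
Let $d\ge1$, $K\ge4$ and $T\ge1$. Every algorithm has
\[
\Reg_T\ge\frac{1}{64(4d)^d}\min\bigl\{\sqrt{K^dT},\,T^{2/3}\bigr\}
\]
on some instance with $d$ buyers, no sellers, and at most $K$ values per agent.
\end{theorem}

The hard instances and the change of measure are those of \citet{BCLM26}. They start from a distribution under which all points of a regular grid have the same mean reward, and raise the trade probability in a single box. Much of their proof goes into checking, through inclusion--exclusion and an integral formula, that this distribution exists and has enough mass at every grid point. In Appendix~\ref{app:lower} we instead describe how to sample from it, which makes both facts immediate.

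\begin{thebibliography}{99}

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem[Bacchiocchi et~al.(2025)]{BCMG25}
F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and N.~Gatti.
Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond.
In \emph{EC}, 2025. arXiv:2503.01701.

\bibitem[Bacchiocchi et~al.(2026)]{BCLM26}
F.~Bacchiocchi, M.~Castiglioni, A.~Lunghi, and A.~Marchesi.
Support-dependent regret rates for profit maximization in multilateral trade.
arXiv:2610.08611, 2026.

\bibitem[Br\"ustle et~al.(2026)]{BDFL26}
J.~Br\"ustle, S.~Di~Gregorio, F.~Fusco, and S.~Leonardi.
Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism.
arXiv:2611.08173, 2026.

\bibitem[Bubeck et~al.(2011)]{BMSS11}
S.~Bubeck, R.~Munos, G.~Stoltz, and C.~Szepesv\'ari.
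$\mathcal X$-armed bandits.
\emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Castiglioni et~al.(2026)]{CLM26}
M.~Castiglioni, A.~Lunghi, and A.~Marchesi.
Optimal regret for profit maximization in bilateral trade.
arXiv:2611.09558, 2026.

\bibitem[Cesa-Bianchi et~al.(2019)]{CCP19}
N.~Cesa-Bianchi, T.~Cesari, and V.~Perchet.
Dynamic pricing with finitely many unknown valuations.
In \emph{ALT}, 2019.

\bibitem[Chen and Gallego(2018)]{CG18}
N.~Chen and G.~Gallego.
Nonparametric pricing analytics with customer covariates.
arXiv:1805.01136, 2018.

\bibitem[Cowan and Katehakis(2015)]{CK15}
W.~Cowan and M.~N. Katehakis.
Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret.
arXiv:1505.02865, 2015.

\bibitem[Kleinberg and Leighton(2003)]{KL03}
R.~Kleinberg and T.~Leighton.
The value of knowing a demand curve: Bounds on regret for online posted-price auctions.
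In \emph{FOCS}, 2003.

\bibitem[Kleinberg et~al.(2008)]{KSU08}
R.~Kleinberg, A.~Slivkins, and E.~Upfal.
Multi-armed bandits in metric spaces.
In \emph{STOC}, 2008.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Liu et~al.(2019)]{LHBK19}
X.~Liu, P.-C. Hsieh, A.~Bhattacharya, and P.~R. Kumar.
Exploration through reward biasing: Reward-biased maximum likelihood estimation for stochastic multi-armed bandits.
arXiv:1907.01287, 2019.

\bibitem[Lykouris et~al.(2025)]{LNOPZ25}
T.~Lykouris, S.~Nietert, P.~Okoroafor, C.~Podimata, and J.~Zimmert.
Contextual dynamic pricing with heterogeneous buyers.
arXiv:2512.09513, 2025.

\bibitem[Slivkins(2014)]{S14}
A.~Slivkins.
Contextual bandits with similarity information.
\emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Wei and Luo(2018)]{WL18}
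C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits.
In \emph{COLT}, 2018.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22, 2021.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:nolog}}\label{app:nolog}

Each $L_A$ is a positive integer, so \eqref{eq:quota} holds with $L_A$ in place of $L$. Let $L_0=\lceil\ln(1+T^2)\rceil$ be the value at the root. By \eqref{eq:LA}, $L_B\le L_A$ whenever $B$ is a child of $A$. The last step in the proof of Lemma~\ref{lem:credit} therefore gives, for every $t$,
\begin{equation}\label{eq:finance}
\sum_{A\text{ activated by the end of round }t}L_A/w_A\le L_0+4W_t .
\end{equation}

\paragraph{The Shortfall}
Fix a branch whose cells contain $x^\star$. For a cell $A$ on it, let $\xi_A$ be the largest value of $\max\{0,\mu^\star-I_A\}$ while $A$ is active, and let $\xi_A=0$ if $A$ is never activated. We have $g(u_A)s_A\ge-dw_As_A\ge-b_A$ at all times, so $I_A\ge0$ and $\xi_A\le1$.

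Condition on the history up to the activation of $A$. Then $L_A$ is fixed and the stream of $A$ is untouched, so Lemma~\ref{lem:optimism} applies with $L_A$. The conditional expectation of $T\xi_A$ is thus at most
\[
T\int_0^1e^{-L_A(1+\theta/w_A)}\,d\theta\le Tw_Ae^{-L_A}.
\]
By \eqref{eq:LA} and $W_t\le W$, every run satisfies
\[
Tw_Ae^{-L_A}\le\min\Bigl\{Tw_A,\ \frac{(1+W)^2}{Tw_A}\Bigr\}.
\]
Summed over all powers of two $w_A$, the right side forms two geometric series, each with sum at most $2(1+W)$. Each width occurs $d$ times on the branch. Hence the sum $\xi$ of the $\xi_A$ along the branch satisfies $T\,\E\xi\le4d(1+\E W)$.

Every cell has index at least $\mu^\star-\xi$ whenever it is selected. Considering last plays as in Lemma~\ref{lem:credit}, we get $\sum_t(\mu^\star-Y_t)\le T\xi+2\sum_Ab_A$. With \eqref{eq:finance}, this yields
\begin{equation}\label{eq:credit2}
\Reg_T\le14dL_0+44d\,\E W .
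\end{equation}

\paragraph{Bounding $W$}
Classify the cells as in the proof of Theorem~\ref{thm:main}. The bounds for small and far cells, and the count $N$, do not involve $L$ and remain valid.

By \eqref{eq:quota} and \eqref{eq:finance}, the cells activated at times $t$ with $W_t\le\varepsilon T$ contribute at most $L_0+4\varepsilon T$ to $W$. Any other near cell has $2^{j-1}\varepsilon<w_A\le2^j\varepsilon$ for some integer $j\ge1$, and then $L_A\le\lceil\ln(1+4^j)\rceil\le2j$. There are at most $dN$ such cells for each $j$, so they contribute at most
\[
dN\sum_{j\ge1}\frac{2j}{2^{j-1}\varepsilon}=\frac{8dN}{\varepsilon}.
\]
Altogether,
\[
\E W\le\frac{\Reg_T}{80d}+L_0+5\varepsilon T+\frac{8dN}{\varepsilon}.
\]
Substitute this into \eqref{eq:credit2} and take $\varepsilon=\sqrt{dN/T}$. Since $44/80<1$ and $L_0=O(\sqrt T)$, we obtain $\Reg_T=O(d\sqrt{dNT})$ with an absolute implied constant. \qed

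\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\bar x=\frac1d\sum_ix_i$ and take $g(x)=1-\bar x$, the margin for $d$ buyers. Set
\[
M=\max\bigl\{2,\min\{K-2,\lfloor T^{1/(3d)}\rfloor\}\bigr\},\qquad
\rho=\frac1{2M},\qquad
\varepsilon=\min\Bigl\{\frac{1}{4(2dM)^{d}},\ \frac18\sqrt{\frac{M^d}{T}}\Bigr\},
\]
and let $\mathcal Z=\{0,\rho,\dots,M\rho\}^d$. All distributions below live on $\mathcal Z\cup\{(1,\dots,1)\}$, so each agent has at most $M+2\le K$ values.

\paragraph{The Reference Instance}
With probability $1/2$, let $V=(1,\dots,1)$. With probability $2^{-n-2}$, for $n=0,1,\dots$, let $V$ be the coordinatewise maximum of $\mathbf0$ and $n$ independent vectors, each uniform on the $dM$ points $k\rho e_i$ with $1\le k\le M$ and $1\le i\le d$. Here $e_i$ is the $i$th unit vector. One such vector is $\preceq z\in\mathcal Z$ with probability $2\bar z$, so the CDF satisfies
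\[
F_0(z)=\sum_{n\ge0}2^{-n-2}(2\bar z)^n=\frac1{4g(z)}\in\Bigl[\frac14,\frac12\Bigr].
\]
Every $z\in\mathcal Z$ thus has mean reward $1/4$. No action does better: $(1,\dots,1)$ has zero margin, and any other action can be rounded down to $\mathcal Z$ without changing $F_0$. A point of $\mathcal Z$ with $n\le d$ nonzero coordinates has mass at least $2^{-n-2}(dM)^{-n}\ge\varepsilon$.

\paragraph{The Perturbed Instance}
The $M^d$ boxes $z+[0,\rho)^d$ with $z\in\mathcal Z\cap[0,1/2)^d$ are disjoint. Given an algorithm, choose such a box $Q=z+[0,\rho)^d$ whose number of plays $T_Q$ satisfies $\E_0T_Q\le T/M^d$ under the reference instance. Add to the reference law the signed measure
\[
\varepsilon\bigotimes_{i=1}^d(\delta_{z_i}-\delta_{z_i+\rho}),
\]
where $\delta_a$ is the point mass at $a$. This measure has total mass zero, atoms $\pm\varepsilon$ in $\mathcal Z$, and CDF $\varepsilon\1\{x\in Q\}$. The result is therefore a probability distribution, with CDF $F_1(x)=F_0(x)+\varepsilon\1\{x\in Q\}$. Under it, $z$ has mean reward at least $1/4+\varepsilon/2$, so each play outside $Q$ has regret at least $\varepsilon/2$.

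\paragraph{Change of Measure}
The two feedback laws agree outside $Q$. Inside $Q$ they are Bernoulli with means $F_0(z)$ and $q=F_0(z)+\varepsilon\in[1/4,3/4]$, and their relative entropy is at most $\varepsilon^2/(q(1-q))\le8\varepsilon^2$. By the chain rule, the relative entropy $\mathrm{KL}$ between the two laws of the whole interaction is at most $8\varepsilon^2\,\E_0T_Q\le1/8$. Pinsker's inequality bounds their total variation distance by $\sqrt{\mathrm{KL}/2}\le1/4$; see \citet[Chapters~14--15]{LS20} for these two facts. Hence $\E_1T_Q\le T/M^d+T/4\le3T/4$, and the perturbed instance has
\[
\Reg_T\ge\frac{\varepsilon T}{8}=\min\Bigl\{\frac{T}{32(2dM)^d},\ \frac{\sqrt{M^dT}}{64}\Bigr\}.
\]
The theorem follows from $\frac12\min\{K,T^{1/(3d)}\}\le M\le2T^{1/(3d)}$. \qed

\end{document}
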